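\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,framed,xcolor,hyperref}
\colorlet{shadecolor}{gray!15}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\plog}{polylog}
\DeclareMathOperator{\sign}{sign}

\title{Byzantine Community Detection in Asynchronous Gossip Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anonymous nodes that meet in random pairs, more often within their community than across it, can find their communities in polylogarithmic time. We determine, up to lower-order factors, how many Byzantine nodes this computation can tolerate.

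If the adversary sees all states, the answer is $\tilde\Theta(n^{1/2})$. The impossibility holds for every protocol, even with unbounded memory and a faulty set fixed in advance. It also holds for consensus, so the $\sqrt n$ tolerance of the classical approximate majority protocol is nearly optimal. If the adversary sees only its own interactions, the answer for protocols with $\plog n$ states is $\tilde\Theta(n^{2/3})$. If the nodes have a public random beacon, the answer with $S\le n$ states is $(nS)^{1/2\pm o(1)}$, against an adversary that sees all states. In particular, a beacon and $O(\log n)$ bits per node suffice for exact recovery with $n^{1-o(1)}$ Byzantine nodes.
\end{abstract}

\section{Introduction}

In many large networks, nodes cannot choose whom they talk to. They meet at random, and the pattern of their meetings is itself the data of interest. Becchetti et al.~\cite{avg} and Mallmann-Trenn, Musco and Musco~\cite{mmm} showed that such nodes can discover their communities using $\plog n$ interactions each. The protocol of~\cite{mmm} runs Oja's algorithm~\cite{oja} to approximate the second eigenvector of the communication matrix, and then corrects the remaining errors by majority votes.

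One reason to decentralize a computation is that no single party is trusted. However, these protocols trust every party, and they give no guarantee if even one node lies. Centralized community detection tolerates a constant fraction of corrupted nodes or edges~\cite{lm,hhmrs}. It is natural to ask how much of this robustness survives when the corrupted nodes take part in the computation.

The difficulty lies at the start. A nearly correct labeling is easy to defend by voting. A random initial vector has correlation only about $1/\sqrt n$ with the communities, so about $\sqrt n$ liars can cancel it. We ask whether this is a weakness of power iteration or of all protocols, and which resources remove it.

\paragraph{Our contributions}
We work in the weighted two-community model of~\cite{mmm}. The faulty nodes are fixed in advance and have no control over the scheduler. The \emph{resilience} of a class of protocols is the largest number of faults under which one of them recovers the communities in $\plog n$ local rounds. We determine it in three settings. Here $\tilde\Theta$ hides factors of $\plog n$.

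\begin{center}
\begin{tabular}{llllc}
\hline
Adversary sees & Beacon & States per node & Resilience & Theorems\\
\hline
all states & no & unrestricted & $\tilde\Theta(n^{1/2})$ & \ref{thm:oja}, \ref{thm:clone}\\
its own interactions & either & $\plog n$ & $\tilde\Theta(n^{2/3})$ & \ref{thm:oja}, \ref{thm:states}\\
all states & yes & $O(S)$, $\log n\le S\le n$ & $(nS)^{1/2\pm o(1)}$ & \ref{thm:beacon}, \ref{thm:states}\\
\hline
\end{tabular}
\end{center}

Below each threshold, our protocols label every honest node correctly with high probability. Above it, the adversary makes the output almost uncorrelated with the communities. The second eigenvector in this model is the community indicator, so the same thresholds apply to computing that eigenvector.

\medskip
\noindent\textbf{A barrier for all protocols.}
Our main lower bound shows that, without a beacon, tolerating $f$ faults takes $\tilde\Omega(f/\sqrt n)$ local rounds. It places no limit on memory, message length or local computation. It also applies to consensus in ordinary population protocols (Corollary~\ref{cor:consensus}). A version of power iteration that exchanges only signs tolerates $\Omega(\sqrt n)$ faults with $O(\log n)$ states.

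\medskip
\noindent\textbf{Private interactions.}
The same protocol tolerates $\Omega(n^{2/3}/\log n)$ faults if the adversary sees only the interactions of faulty nodes. Such an adversary can move the correlation by about $f/n$, but can measure it only to within about $1/\sqrt f$. For $f\ll n^{2/3}$, the correlation grows out of its reach before it becomes visible. We give a nearly matching attack on every fast protocol with few states.

\medskip
\noindent\textbf{Nearly linear resilience.}
A beacon carries no information about the communities, and with few states it does not help. With more states it raises the resilience to $n^{1-o(1)}$. The nodes hold many weak initial vectors at once, and the beacon eliminates them gradually. The adversary cannot cancel all of them, and it learns too late which one survives.

\medskip
Our results are for two equal communities and a fixed ratio $p/q$. We do not treat the random graph model of~\cite{mmm}. We also leave open whether a beacon allows a constant fraction of faults with polylogarithmic time and memory, and whether the $n^{2/3}$ barrier persists with polynomially many states and no beacon.

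\paragraph{Related work}
Other simple dynamics for community detection appear in~\cite{find,cns}. We know of no earlier Byzantine guarantee for this problem in a gossip model.

For consensus, the approximate majority protocol of Angluin, Aspnes and Eisenstat~\cite{aae} tolerates $o(\sqrt n)$ Byzantine agents. The median rule~\cite{dgmss} tolerates about $\sqrt n$ corruptions per round. Larger tolerances are known when the initial majority has a large margin~\cite{bk}, or when the adversary blocks nodes using outdated information~\cite{rss}. Busch and Kowalski~\cite{bk} also distinguish adversaries by what they can observe. Guerraoui and Ruppert~\cite{gr} showed that one fault rules out nontrivial stable computation by anonymous agents. That result does not cover protocols that may err under a random scheduler.

Our main lower bound combines backward induction with concentration of measure. This method is due to Bar-Joseph and Ben-Or~\cite{bb}, and our form of it is close to that of Lewko and Lewko~\cite{ll}. Their adversaries choose whom to attack \emph{adaptively}. This matters, because with authenticated channels a linear number of static faults can be tolerated in $O(\log n)$ rounds~\cite{bpv}. Our new step shows that among anonymous nodes, static faults can imitate adaptive ones by running copies of honest nodes, in the spirit of a Sybil attack~\cite{sybil}.

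Our protocols borrow three ideas. Removing the top eigenvector by differencing consecutive iterates comes from~\cite{find}. The final vote is the cleanup phase of~\cite{mmm}. Gradual elimination is familiar from leader election~\cite{feige,kssv}; we drive it by a common coin as in~\cite{rabin}.

\section{Preliminaries}

\subsection{Notation}
The $n$ nodes are split into communities $V_+$ and $V_-$ of size $n/2$, and $\chi_u=\pm1$ for $u\in V_\pm$. Pairs have weight $p$ within a community and $q$ across, where $p>q>0$. We fix $\theta=(p-q)/(p+q)\in(0,1)$. Constants, including those in $O(\cdot)$, depend only on $\theta$, and $n$ is sufficiently large. Logarithms are natural. We write $\one_s$ for the indicator vector of a state $s$.

\subsection{Computational model}

\begin{definition}[Weighted communication model]
In each round, the scheduler independently picks an \emph{initiator} $u$ and a \emph{responder} $v\ne u$ with probability
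\[
(1+\theta\chi_u\chi_v)/Z,\qquad Z=n(n-1-\theta).
\]
A protocol has a finite or countable state set $Q$, a common initial state $s_0$, a randomized rule that updates the two states of an interacting pair, and an output map $o:Q\to\{\pm1\}$. The rule may depend on $n$, $\theta$ and the round number. A protocol that stops after $Ln$ rounds, $L\ge1$, uses $L$ \emph{local rounds}.

A \emph{beacon} publishes independent uniform symbols at prescribed rounds. The rule of a protocol with a beacon may depend on all symbols published so far.
\end{definition}

This is the $(n,p,q)$-weighted model of~\cite{mmm}, with ordered pairs as is usual for population protocols. As in~\cite{mmm}, the round number lets nodes start subroutines together. It does not count towards the number of states.

\begin{definition}[Byzantine adversaries]
Before the execution, the adversary chooses at most $f$ \emph{Byzantine} nodes. The others form the set $H$ of \emph{honest} nodes. Whenever a Byzantine node interacts, the adversary chooses the state it presents. The adversary knows $\chi$, the protocol and the published beacon symbols, and has unlimited computing power.

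An \emph{omniscient} adversary sees the whole execution so far. A \emph{local} adversary sees only the interactions involving a Byzantine node, including the partner's identity and state. Neither knows future random choices.
\end{definition}

\begin{definition}[Byzantine community detection]
An execution achieves \emph{exact recovery} if there is a sign $a$ such that every $u\in H$ outputs $a\chi_u$. Its \emph{overlap} is $\frac1n|\sum_{u\in H}\chi_u o(s_u)|$, where $s_u$ is the final state of $u$.
\end{definition}

\subsection{Pulls}\label{sec:pulls}
Our protocols consist of $\plog n$ \emph{pulls}. A pull is a window of $\lceil5n\log n\rceil$ rounds. In it, each node reads the responder's message in the first interaction that it initiates. We call this message its \emph{answer}. An ill-formed answer is read as a default value, and responders do not change state. A bit that a node updates takes effect in the next window. This requires storing the pending value and the parity of the window.

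With probability $1-n^{-3}$, every node initiates at least one and at most $O(\log n)$ interactions in every window. When analyzing protocols, we condition on a sequence of initiators with this property. The responders are then independent, and $u$ is answered by $v\ne u$ with probability $(1+\theta\chi_u\chi_v)/(n-1-\theta)$.

For $z\in\{\pm1\}^H$, define its \emph{mean} and \emph{bias} by
\[
\mu(z)=\frac1n\sum_{u\in H}z_u,\qquad b(z)=\frac1n\sum_{u\in H}\chi_uz_u .
\]
Note that $|\mu(z)|+|b(z)|\le1$. Suppose the honest messages are $z$, and a Byzantine answer is replaced by a fair sign. Then the answer of $u$ has expectation
\begin{equation}\label{eq:pull}
\mu(z)+\theta\chi_ub(z)+O(1/n).
\end{equation}

\section{Power iteration with signs}\label{sec:oja}

By \eqref{eq:pull}, a pull essentially applies an operator $P$ with eigenvalue $1$ on the constant vector and $\theta$ on $\chi$. The operator $(P-P^2)/2$ removes the constant vector and has eigenvalue $\rho=\theta(1-\theta)/2$ on $\chi$. Using it avoids the global orthogonalization in Oja's method.

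For odd $M$, let $g(a)$ be the expected majority of $M$ independent signs of mean $a$. This is an odd polynomial with $g'(a)\propto(1-a^2)^{(M-1)/2}$, so it is increasing and concave on $[0,1]$. Fix a constant $M$ with $g(\rho/4)\ge1-\theta/8$. By concavity,
\begin{equation}\label{eq:g}
g(\rho a)\ge\min(3a,\,1-\theta/8)\quad\text{for }a\in[0,1],\qquad\text{and}\qquad\lambda:=\rho g'(0)\ge3 .
\end{equation}

\begin{algorithm}[H]
\caption{\textsc{Phase} (node $u$ holds a sign $x_u$)}
\begin{algorithmic}[1]
\State Pull $x_v$ and set $y_u:=x_v$.
\State Repeat $M$ times: pull $(x_v,y_v)$, and record the vote $x_v$ or $-y_v$ according to a fair coin.
\State Set $x_u$ to the majority of the $M$ votes.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Byzantine Community Detection}}\label{alg:cd}
\begin{algorithmic}[1]
\State Set $x_u:=1$ and run $C\log^2n$ phases, for a large constant $C$.
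\State Pull $x$ another $C\log n$ times and output the majority answer. \Comment{Cleanup}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Growth]\label{lem:growth}
Let $b_*=C_1\big(f/n+\sqrt{\log n/n}\big)$ for a large constant $C_1$. From any $x$, and against an omniscient adversary, a phase produces vectors $y$ and $x'$ that satisfy, with probability $1-n^{-3}$,
\[
|\mu(y)-\mu(x)|,\quad |b(y)-\theta b(x)|,\quad |\mu(x')|,\quad |b(x')-g(\rho b(x))|\ \le\ b_* .
\]
On this event, if $b_*\le\theta/8$ and $|b(x)|\ge b_*$, then $|b(x')|\ge\min(2|b(x)|,\,1-\theta/4)$.
\end{lemma}

\begin{proof}
Let $y_u^\circ$ be the value that $u$ would compute in Step 1 if a Byzantine answer were replaced by a fair sign. Define $x_u^\circ$ in the same way for Steps 2 and 3, using the actual honest messages $(x,y)$. By a Chernoff bound, with probability $1-n^{-4}$ only $O(f+\log n)$ nodes receive a Byzantine answer during the phase. At all other nodes, $y^\circ=y$ and $x^\circ=x'$.

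Given the history before Step 1, the $y_u^\circ$ are independent, with means given by \eqref{eq:pull}. Given the history before Step 2, the $x_u^\circ$ are independent, and
\begin{equation}\label{eq:vote}
\E x_u^\circ=g(\alpha+\chi_u\beta)+O(1/n),\qquad \alpha=\frac{\mu(x)-\mu(y)}2,\quad\beta=\frac{\theta(b(x)-b(y))}2 .
\end{equation}
Put $e=f/n+\sqrt{\log n/n}$. Hoeffding's inequality gives $\mu(y)=\mu(x)+O(e)$ and $b(y)=\theta b(x)+O(e)$. Hence $\alpha=O(e)$ and $\beta=\rho b(x)+O(e)$. Since $g$ is odd and Lipschitz, $\E x_u^\circ=\chi_ug(\rho b(x))+O(e)$. A second use of Hoeffding's inequality gives the bounds on $x'$. The last claim follows from \eqref{eq:g}.
\end{proof}

It remains to show that the adversary cannot hold the bias below $b_*$. Call $\tau=\lceil\log n\rceil$ consecutive phases an \emph{epoch}. We prove the next lemma in Appendix~\ref{app:escape}.

\begin{lemma}[Escape]\label{lem:escape}
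There are constants $c,c_0>0$ for which the following holds. Suppose that the adversary is omniscient and $f\le c\sqrt n$, or that it is local and $f\le cn^{2/3}/\log n$. Given any history ending with $|\mu(x)|\le b_*$, with probability at least $c_0$ we have $|b(x)|\ge b_*$ at some point of the next epoch.
\end{lemma}

\begin{shaded}
\begin{theorem}[Exact recovery without a beacon]\label{thm:oja}
Algorithm~\ref{alg:cd} uses $O(\log n)$ states and $O(\log^3n)$ local rounds. It achieves exact recovery with probability $1-1/n$ against
\begin{enumerate}
\item any omniscient adversary with $f\le c\sqrt n$, and
\item any local adversary with $f\le cn^{2/3}/\log n$.
\end{enumerate}
\end{theorem}
\end{shaded}

\begin{proof}
By Lemma~\ref{lem:growth}, with probability $1-n^{-2}$ we have $|\mu(x)|\le b_*$ after every phase. By Lemma~\ref{lem:escape}, the bias then reaches $b_*$ within $O(\log n)$ epochs, except with probability $n^{-2}$. By Lemma~\ref{lem:growth}, after $O(\log n)$ further phases we have $|b(x)|\ge1-\theta/4$, and this persists.

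At the cleanup, therefore, $|\mu(x)|\le\theta/4$. Count every Byzantine answer as wrong. By \eqref{eq:pull}, the answer of $u$ multiplied by $\sign(b(x))\chi_u$ has expectation at least
\[
\theta(1-\theta/4)-\theta/4-O((f+1)/n)\ge\theta/4 .
\]
Hoeffding's inequality and a union bound show that every honest $u$ outputs $\sign(b(x))\chi_u$.

There are $O(\log^2n)$ pulls. A phase needs $O(1)$ states and the cleanup needs $O(\log n)$.
\end{proof}

\section{A warm start from a beacon}\label{sec:beacon}

By Lemma~\ref{lem:growth}, tolerating $f$ faults only requires an initial vector with bias well above $f/n$. A group of $K$ nodes with random signs has relative bias about $1/\sqrt K$, so we would like everyone to inherit a sign from one small group. If that group were known in advance, the adversary would impersonate it. We therefore give groups long names and reveal the winning name one digit at a time.

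Let $B=\lceil\log^2n\rceil$, let $k\ge1$, and let $R=B^k$. A \emph{token} is a pair $(w,s)$ consisting of a word $w\in\{1,\dots,B\}^k$ and a sign $s$.

\begin{algorithm}[H]
\caption{\textsc{Tournament} (a node's message is its layer and its token)}
\begin{algorithmic}[1]
\State Each node picks a uniform layer in $\{0,\dots,k\}$. Nodes in layer $0$ pick uniform tokens.
\For{stage $j=1,\dots,k$}
\State The beacon publishes $c_j\in\{1,\dots,B\}$. Run $CkB\log n$ pulls.
\State Each node in layer $j$ copies the first token that is marked layer $j-1$ and has $w_j=c_j$.
\EndFor
\State Stage $k+1$: run $CkB\log n$ pulls. Every node $u$ sets $z_u$ to the sign of the first token marked layer $k$, or to $1$ if there is none.
\end{algorithmic}
\end{algorithm}

Each stage costs the signal only a constant factor. A forged token, like an honest one, survives each later digit with probability $1/B$. Appendix~\ref{app:tournament} turns these two facts into the following bound.

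\begin{lemma}[Warm start]\label{lem:warm}
There is a constant $c'>0$ such that if $R\le n/\log^3n$ and $f\le (c')^k\sqrt{nR}/B$, then against any omniscient adversary $|b(z)|\ge8b_*$ with probability at least $1/10$.
\end{lemma}

\begin{shaded}
\begin{theorem}[Exact recovery with a beacon]\label{thm:beacon}
There is a constant $C$ such that for every $\log n\le S\le n$, some protocol with a beacon, $O(S)$ states and $O(\log^7n)$ local rounds achieves exact recovery with probability $1-1/n$ against any omniscient adversary with
\[
f\le\frac{\sqrt{nS}}{S^{C/\log\log n}\,\log^5n}.
\]
In particular, $O(\log n)$ bits per node suffice for $f=n^{1-O(1/\log\log n)}$.
\end{theorem}
\end{shaded}

\begin{proof}
If $S<\log^6n$, use Theorem~\ref{thm:oja}. Otherwise take the largest $k$ with $B^k\le S/\log^3n$. Then $1\le k\le\log S/\log B$ and $R>S/(B\log^3n)$. So the bound on $f$ implies the hypothesis of Lemma~\ref{lem:warm}, and $b_*=o(1)$.

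Start with $x_u=1$ and make $C\log n$ \emph{attempts}, followed by the cleanup. An attempt first runs the tournament. The beacon then publishes a sign $a$, and each node independently sets $x_u:=az_u$ with probability $1/4$. Finally the nodes run $C\log n$ phases.

By Hoeffding's inequality, with probability $1-n^{-3}$ the bias after mixing is within $b_*$ of $\frac34b(x)+\frac a4b(z)$. With probability at least $1/20$, we have $|b(z)|\ge8b_*$ and the two terms do not have opposite signs. The new bias then has magnitude at least $b_*$, and Lemma~\ref{lem:growth} raises it to $1-\theta/4$.

Once an attempt ends with $|b(x)|\ge1-\theta/4$, the next mixing leaves a bias of magnitude at least $\frac9{16}-\frac14-b_*\ge b_*$. So all later attempts end in the same way. Hence $|b(x)|\ge1-\theta/4$ at the cleanup with probability $1-O(n^{-2})$, and we conclude as in Theorem~\ref{thm:oja}.

The protocol has $O(kR+\log n)=O(S)$ states and makes $O(k^2B\log^2n)=O(\log^6n)$ pulls.
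\end{proof}

\section{A lower bound for unbounded memory}\label{sec:clone}

\begin{shaded}
\begin{theorem}[The $\sqrt n$ barrier]\label{thm:clone}
Consider any protocol without a beacon that uses $L$ local rounds. Let $f$ be even with
\[
CL\sqrt n\log^{3/2}n\le f\le n/10,
\]
for a large constant $C$. Then some omniscient adversary with $f$ nodes makes the overlap at most $f/n$ with probability $1-1/n$.
\end{theorem}
\end{shaded}

The theorem covers protocols that draw random identifiers. By conditioning, it also covers shared randomness that is published at the start.

The adversary places $f/2$ nodes in each community. They begin \emph{dormant}, written $\bot$: they present a fixed state and never change. At a time of its choosing, the adversary \emph{wakes} a dormant node in a state of its choosing. From then on, that node follows the protocol. A \emph{configuration} is thus a vector $z\in(Q\cup\{\bot\})^{V_+\cup V_-}$, and its evolution does not depend on which of the awake nodes are Byzantine.

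Split the execution into $J=O(L)$ \emph{blocks} of at most $m=\lfloor n/30\rfloor$ rounds. The adversary acts only at the ends of blocks. Let $\gamma=n^{-3}$.

\begin{lemma}[Likely outcomes are close]\label{lem:close}
There is $k=O(\sqrt n\log^{3/2}n)$ with the following property. Let $z,z'$ differ in at most one node. Suppose a block takes $z$ into a set $Y$ with probability more than $\gamma$, and takes $z'$ into $Y'$ with probability more than $\gamma$. Then some $y\in Y$ and $y'\in Y'$ differ in at most $k$ nodes.
\end{lemma}

\begin{proof}
A block is determined by a \emph{seed} with at most $m$ independent coordinates. Each coordinate gives the pair and the coins of one round. The pairs form a graph on the nodes, and a given edge appears in a given round with probability at most $5/n^2$. Counting trees, the probability that some component has $r$ or more nodes is at most
\[
\binom nr r^{r-2}(5m/n^2)^{r-1}\le en(e/6)^{r-1}.
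\]
This is at most $\gamma/2$ for some $r=O(\log n)$. Discard the seeds with such a component.

Let $A$ be the set of remaining seeds that take $z$ into $Y$, and define $A'$ likewise. Both have probability at least $\gamma/2$. Let $d$ be their Hamming distance. The bounded differences inequality~\cite{mcd}, applied to the distance from $A$, gives $\Pr(A)\Pr(A')\le e^{-d^2/m}$. So $d=O(\sqrt{n\log n})$.

Take $\omega\in A$ and $\omega'\in A'$ at distance $d$. Mark the node where $z$ and $z'$ differ, and all endpoints, under either seed, of the $d$ rounds where the seeds differ. A component of $\omega$ with no marked node evolves identically in the two executions. Hence the outcomes differ in at most $(4d+1)r$ nodes.
\end{proof}

A \emph{$k$-extension} of a configuration is obtained by waking at most $k$ nodes. Let $\mathcal Z_j$ be the set of configurations with at least $(J-j)k$ dormant nodes in each community. A block preserves $\mathcal Z_j$, and a $k$-extension takes $\mathcal Z_j$ into $\mathcal Z_{j+1}$. We choose $C$ so that $Jk\le f/2$, which puts the initial configuration in $\mathcal Z_0$.

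Fix either $a=\chi$ or $a=(1,\dots,1)$, and define the \emph{score} $F(z)=\sum_{u:z_u\ne\bot}a_uo(z_u)$.

\begin{lemma}[Labels]\label{lem:labels}
There are maps $\ell_j:\mathcal Z_j\to\{-1,0,1\}$, for $0\le j\le J$, such that:
\begin{enumerate}
\item[(i)] $\ell_j$ is invariant under permutations within the communities. If $a=\chi$, a permutation that exchanges the communities negates $\ell_j$.
\item[(ii)] Two configurations that differ in one node never have labels $1$ and $-1$.
\item[(iii)] From a configuration with $\ell_0=0$, the adversary can force a final score $|F|\le1$ with probability $1-2J\gamma$. With the same probability, it can force $F\ge-1$ if $\ell_0\ge0$, and $F\le1$ if $\ell_0\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\ell_J=\sign F$ if $|F|\ge2$, and $\ell_J=0$ otherwise. One node changes $F$ by at most $2$, so (i) and (ii) hold. Given $\ell_{j+1}$, let
\[
Y_\pm=\{y\in\mathcal Z_j:\ \text{every $k$-extension of $y$ has }\ell_{j+1}=\pm1\}.
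\]

We claim that any $y\in Y_+$ and $y'\in Y_-$ differ in more than $k$ nodes. Suppose they differ only on a set $I$ with $|I|\le k$. Extend $y$ as follows: for each $u\in I$ with $y'_u\ne\bot$, wake a dormant node of $u$'s community in state $y'_u$. Extend $y'$ in the same way, using the states of $y$. In each community, the awake states of either extension are the common states outside $I$, together with both versions of the states in $I$. So the two extensions agree up to a permutation within the communities. By (i) they have the same label, a contradiction.

For $z\in\mathcal Z_j$, set $\ell_j(z)=\pm1$ if block $j+1$ takes $z$ into $Y_\pm$ with probability more than $\gamma$. Set $\ell_j(z)=0$ if neither holds. By the claim and Lemma~\ref{lem:close} with $z'=z$, this is well defined. The same argument with $z'\ne z$ gives (ii). Property (i) is inherited, because the scheduler is invariant under both kinds of permutation.

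For (iii), suppose $\ell_j(z)=0$. With probability $1-2\gamma$ the outcome $y$ lies outside $Y_+\cup Y_-$. Then $y$ has a $k$-extension with label $\ge0$ and one with label $\le0$. The $k$-extensions of $y$ are connected, through $y$, by changes of one node. By (ii), one of them has label $0$, and the adversary moves to it.

If instead $\ell_j(z)\ge0$, then $y\notin Y_-$ with probability $1-\gamma$, and the adversary moves to an extension with label $\ge0$. The case $\ell_j(z)\le0$ is symmetric. A union bound over the blocks finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clone}]
Take $a=\chi$. The initial configuration is fixed by a permutation that exchanges the communities, so its label is $0$ by (i). By (iii), the adversary forces $|F|\le1$ with probability $1-2J\gamma\ge1-1/n$. The woken nodes contribute at most $Jk\le f/2$ to $|F|$. So the honest nodes contribute at most $f$.
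\end{proof}

Lemmas~\ref{lem:close} and~\ref{lem:labels} also hold for $\theta=0$, which is the uniform scheduler of ordinary population protocols. This gives a lower bound for consensus, where each node starts in one of two states according to an input $\pm1$.

\begin{corollary}[Consensus]\label{cor:consensus}
Let $L$ and $f$ be as in Theorem~\ref{thm:clone}, and consider a population protocol without a beacon that uses $L$ local rounds. Suppose that whenever all honest inputs agree, and against every omniscient adversary with $f$ nodes, with probability at least $1/2$ two thirds of the honest nodes output the common input. Then for some inputs and some such adversary, $|\sum_{u\in H}o(s_u)|\le f$ with probability $1-1/n$.
\end{corollary}

\begin{proof}
Take $a=(1,\dots,1)$ and any bisection of the nodes. Suppose the configuration with all honest inputs $-1$ had label $\ge0$. By (iii), the adversary could force $\sum_{u\in H}o(s_u)\ge-f>-|H|/3$ with probability $1-1/n$, contrary to the hypothesis. So its label is $-1$. Likewise the configuration with all inputs $1$ has label $1$. Change the inputs one at a time. By (ii), some intermediate configuration has label $0$, and (iii) applies to it.
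\end{proof}

\section{Lower bounds for bounded memory}\label{sec:states}

The previous argument fails with a beacon, because one beacon symbol affects every node. It also needs an omniscient adversary. For protocols with few states, a different attack handles both issues. It keeps the state histograms of the two communities nearly equal.

\begin{shaded}
\begin{theorem}[States versus faults]\label{thm:states}
Consider any protocol, with or without a beacon, that uses $S$ states and $L$ local rounds. Let $\delta\in(0,1)$, let $f\le n/10$ be even, and let $C$ be a large constant. The overlap can be made at most $f/n$, with probability $1-\delta$,
\begin{enumerate}
\item by an omniscient adversary if $f\ge C(L/\delta)(nS)^{1/2}$, and
\item by a local adversary if $f\ge C(L/\delta)(n^2S)^{1/3}$.
\end{enumerate}
\end{theorem}
\end{shaded}

\begin{proof}
Place $f/2$ Byzantine nodes in each community. Using the states before round $t$, define the row vectors
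\[
N_t=\sum_{u\in H}\one_{s_u},\qquad D_t=\sum_{u\in H}\chi_u\one_{s_u}.
\]
Then $D_0=0$, the entries of $D_t$ sum to zero, and $\norm{D_{t+1}-D_t}_1\le4$. Let $t_*$ be the first $t$ with $\norm{D_t}_1>f$. If $t_*>Ln$, the overlap is at most $f/n$.

\emph{The attack.} Let $\mathcal K$ be the set of vectors with zero sum and $\ell_1$ norm at most $f$. Before round $t$, the adversary forms an estimate $\hat D_t\in\mathcal K$ of $D_t$. Its nodes in $V_\pm$ present a state drawn from the distribution
\[
\nu_\pm=\frac1f\Big(|\hat D_t|\mp\hat D_t+(f-\norm{\hat D_t}_1)\one_{s_0}\Big),
\]
where the absolute value is taken entrywise.

Let $\Gamma_t=\frac1n\big(N_t+\frac f2(\nu_++\nu_-)\big)$, which is a distribution on $Q$. The probability that an honest node $u$ initiates round $t$ and is presented with state $s$ is entry $s$ of
\[
\frac1Z\Big(n\Gamma_t+\theta\chi_u(D_t-\hat D_t)-(1+\theta)\one_{s_u}\Big).
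\]
The same holds when $u$ responds. This vector is within $O\big((1+\norm{D_t-\hat D_t}_1)/n^2\big)$ of $\Gamma_t/n$ in $\ell_1$.

Let $P_t$ be the stochastic matrix describing the update of a node that has a uniformly random role and a partner drawn from $\Gamma_t$. Condition on the past, including the published beacon symbols. Summing over $u\in H$ gives
\begin{equation}\label{eq:drift}
\E[D_{t+1}-D_t\mid\text{past}]=\frac2n(D_tP_t-D_t)+r_t,\qquad\norm{r_t}_1=O\Big(\frac{1+\norm{D_t-\hat D_t}_1}n\Big).
\end{equation}

\emph{A potential.} Let $h=\sqrt{n/S}$, $\psi(a)=\sqrt{a^2+h^2}$ and $\Psi_t=\sum_s\psi(D_t(s))$. We have $|\psi'|\le1$, $\psi''\le1/h$ and $a\psi'(a)\ge|a|-h$. Also $\norm{D_tP_t}_1\le\norm{D_t}_1$. Taylor's theorem and \eqref{eq:drift} give
\[
\E[\Psi_{t+1}-\Psi_t\mid\text{past}]\le\frac{2Sh}n+\norm{r_t}_1+\frac8h=O\Big(\sqrt{S/n}+\frac{\norm{D_t-\hat D_t}_1}n\Big).
\]
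Moreover $\Psi_0=\sqrt{nS}$ and $\Psi_t\ge\norm{D_t}_1$. Sum up to time $\min(t_*,Ln)$ and apply Markov's inequality:
\begin{equation}\label{eq:exit}
\Pr(t_*\le Ln)=O\Big(\frac Lf\big(\sqrt{nS}+\eta\big)\Big),\qquad \eta:=\max_t\E\big[\norm{D_t-\hat D_t}_1\,;\,t<t_*\big].
\end{equation}
An omniscient adversary takes $\hat D_t=D_t$ for $t<t_*$. Then $\eta=0$, which proves part 1.

\emph{Local estimation.} If round $t$ has an honest initiator $u$ and a Byzantine responder $v$, set $Y_t=\chi_v\one_{s_u}$. Otherwise set $Y_t=0$. A local adversary observes $Y_t$, and
\[
\E[Y_t\mid\text{past}]=\frac{\theta f}ZD_t,\qquad\E\norm{Y_t}_2^2\le\frac{nf}Z .
\]
Put $Y_i=D_i=0$ for $i<0$. For a window length $W\le n$, let
\[
\tilde D_t=\frac Z{\theta fW}\sum_{i=t-W}^{t-1}Y_i,
\]
and let $\hat D_t$ be an $\ell_1$-nearest point of $\mathcal K$. For $t<t_*$ we have $D_t\in\mathcal K$, so $\norm{D_t-\hat D_t}_1\le2\norm{D_t-\tilde D_t}_1$.

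The difference between $\tilde D_t$ and $\frac1W\sum_{i=t-W}^{t-1}D_i$ is a sum of martingale differences. Its expected squared $\ell_2$ norm is $O(n^3/(fW))$. For $i$ in the window, $D_t-D_i$ is a sum of drifts and martingale differences. By \eqref{eq:drift}, each drift before $t_*$ has $\ell_1$ norm $O(f/n)$. The martingale part has expected squared $\ell_2$ norm $O(W)$. Since $\norm\cdot_1\le\sqrt S\norm\cdot_2$,
\[
\eta=O\Big(\sqrt{Sn^3/(fW)}+fW/n+\sqrt{SW}\Big).
\]

The hypothesis of part 2 and $f\le n$ imply $S\le n$ and $\delta n/L\ge n^{2/3}$. Take $W=\lceil\epsilon\delta n/L\rceil$ for a small constant $\epsilon$. Then \eqref{eq:exit} gives
\[
\Pr(t_*\le Ln)=O\bigg(\frac{L\sqrt{nS}}f+\sqrt{\frac{L^3n^2S}{\epsilon\delta f^3}}+\epsilon\delta\bigg).
\]
Since $S\le n$, we have $\sqrt{nS}\le(n^2S)^{1/3}$. So the right side is at most $\delta$ when $\epsilon$ is small and $C$ is large.
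\end{proof}

\appendix

\section{Escape from small bias}\label{app:escape}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $x^0,y^0,\dots,y^{\tau-1},x^\tau$ be the vectors of the epoch, and let $b_t=b(x^t)$. We may assume $|b_0|<b_*$ and $f\ge1$. Call a vector \emph{calm} if its mean and bias have magnitude at most $2b_*$. Call the epoch calm if all of its vectors are calm. By Lemma~\ref{lem:growth}, outside an event of probability $o(1)$, an epoch with $|b_t|<b_*$ for all $t$ is calm. It therefore suffices to bound the probability of a calm epoch away from $1$.

\medskip
\noindent\emph{Omniscient adversary.}
With $y^\circ$ and $x^\circ$ as in Lemma~\ref{lem:growth}, define the noise in phase $t$ by
\[
\xi_t=\frac1n\sum_{u\in H}\chi_u(y_u^\circ-\E y_u^\circ),\qquad\zeta_t=\frac1n\sum_{u\in H}\chi_u(x_u^\circ-\E x_u^\circ).
\]
The expectations are conditional on the history before Step 1 and Step 2, respectively. Let $\kappa=\theta g'(0)/2$ and
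\[
\Xi=\sum_{t<\tau}\lambda^{-t-1}(\zeta_t-\kappa\xi_t).
\]
This is a sum of martingale differences. By Hoeffding's lemma, $\E e^{s\Xi}\le e^{O(s^2/n)}$ for all $s$, so $\E\Xi^4=O(n^{-2})$. In phase $0$ the $y_u^\circ$ have mean $o(1)$, so $\E\Xi^2\ge(\kappa/\lambda)^2\E\xi_0^2=\Omega(1/n)$. Apply the Paley--Zygmund inequality to $(\Xi-w)^2$. We obtain constants $c_0,c_1>0$ such that
\begin{equation}\label{eq:anti}
\Pr\big(|\Xi-w|\ge c_1/\sqrt n\big)\ge3c_0\qquad\text{for every fixed }w\in\mathbb R .
\end{equation}

Except with probability $o(1)$, only $O(f+\log n)$ nodes receive a Byzantine answer in each phase. Since $g(a)=g'(0)a+O(|a|^3)$, equations \eqref{eq:pull} and \eqref{eq:vote} give, in a calm epoch,
\begin{equation}\label{eq:linear}
b(y^t)=\theta b_t+\xi_t+O(e'),\qquad b_{t+1}=\kappa\big(b_t-b(y^t)\big)+\zeta_t+O(e'),
\end{equation}
where $e'=(f+\log n)/n+b_*^3$. As $\kappa(1-\theta)=\lambda$, it follows that $b_{t+1}=\lambda b_t+\zeta_t-\kappa\xi_t+O(e')$. Divide by $\lambda^{t+1}$ and sum over $t$. Since $\lambda^{-\tau}\le1/n$, we get $|\Xi+b_0|=O(e')$.

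If $f\le c\sqrt n$ with $c$ small, this bound is below $c_1/\sqrt n$. By \eqref{eq:anti}, the epoch is calm with probability at most $1-3c_0+o(1)$.

\medskip
\noindent\emph{Local adversary.}
Condition also on the adversary's coins, on which rounds of the epoch involve a Byzantine node, and on the pairs in those rounds. The remaining responders are independent, each conditioned to be honest. Let $U$ be the set of honest nodes that meet a Byzantine node during the epoch. The epoch has $O(\log n)$ pulls. So by Section~\ref{sec:pulls} and a Chernoff bound, $|U|=O(f\log^2n)$ with probability $1-o(1)$. Assume this holds.

The adversary learns about the epoch only through the states of nodes in $U$. These states are determined by the values recorded in Steps 1 and 2. Define a \emph{hybrid} execution in which every value that a node of $U$ records from an honest answer is replaced by an independent fair sign. There are $O(f\log^3n)$ such values.

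Stop both executions at the first vector that is not calm. Until then, each replaced value has conditional mean $O(b_*)$ in the real execution, by \eqref{eq:pull}. A sign of mean $a$ has relative entropy at most $a^2$ from a fair sign. All other values have the same conditional law in both executions. By the chain rule, the relative entropy between the two stopped sequences of values is
\[
O(f\log^3n\cdot b_*^2)=O\Big(\frac{f^3\log^3n}{n^2}+\frac{f\log^4n}n\Big)=O(c^3)+o(1).
\]
For small $c$, Pinsker's inequality shows that the probabilities of a calm epoch differ by at most $c_0$.

In the hybrid, the states in $U$ and the adversary's messages depend only on the substituted signs and the coins of $U$. Condition on these. The contribution of $U$ to each $b(x^t)$ and $b(y^t)$ is then a fixed number.

Nodes in $H\setminus U$ receive only honest answers. While the vectors are calm, the means of these answers obey \eqref{eq:pull} up to an extra error $O(b_*f/n)$. Redefine $\xi_t$ and $\zeta_t$ as sums over $H\setminus U$, using the actual values of those nodes. The proof of \eqref{eq:anti} is unchanged. In a calm epoch, \eqref{eq:linear} holds with a fixed number added to each right side, and with
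\[
e'=b_*(|U|+f)/n+b_*^3+1/n=O(n^{-2/3}).
\]
Summing as before, a calm epoch forces $|\Xi-w|=O(n^{-2/3})$ for a fixed $w$. By \eqref{eq:anti}, the hybrid epoch is calm with probability at most $1-3c_0$. So the real epoch is calm with probability at most $1-2c_0+o(1)$.
\end{proof}

\section{Analysis of the tournament}\label{app:tournament}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Let $K=n/((k+1)R)$, so that $K\ge\log^2n$. With probability $1-o(1)$, each layer has between $n/(4(k+1))$ and $n/(k+1)$ honest nodes in each community. Condition on such a choice of layers.

The \emph{ideal run} uses the same layers, initial tokens, beacon symbols and responders as the real run, but ignores all Byzantine answers. It does not depend on the adversary's messages. We first analyze the ideal run and then compare the two.

\medskip
\noindent\emph{Words stay balanced.}
For $0\le j\le k$ and a word $w$ beginning with $c_1\cdots c_j$, let $n_j^\pm(w)$ count the honest nodes of layer $j$ in $V_\pm$ that hold $w$ in the ideal run. Call layer $j$ \emph{balanced} if all its honest nodes hold tokens and, within each community, these counts are within a factor $2$ of each other. In that case
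\begin{equation}\label{eq:counts}
KB^j/8\le n_j^\pm(w)\le2KB^j .
\end{equation}

For $1\le j\le k$, let $E_j$ be the set of honest nodes in layer $j-1$ whose ideal token has $w_j=c_j$. If layer $j-1$ is balanced, then whatever the value of $c_j$,
\begin{equation}\label{eq:eligible}
|E_j|\ge\frac n{4(k+1)B}.
\end{equation}
So with probability $1-n^{-3}$, every honest node of layer $j$ is answered by a node of $E_j$. Ignoring this failure event, the nodes $u$ of layer $j$ copy from independent sources $v\in E_j$, chosen with probability proportional to $1+\theta\chi_u\chi_v$. A node in $V_\pm$ thus adopts $w$ with probability proportional to
\[
(1+\theta)n_{j-1}^\pm(w)+(1-\theta)n_{j-1}^\mp(w).
\]

Taking a positive combination does not increase the largest ratio between two words. By a Chernoff bound, sampling multiplies that ratio by at most $1+O\big(\sqrt{\log n/(KB^j)}\big)$, with probability $1-n^{-3}$. The same bound applies to the initial ratio at $j=0$. The product of these factors is $1+o(1)$. By induction, all layers are balanced with probability $1-o(1)$.

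\medskip
\noindent\emph{The signal survives.}
Fix the winning word $w^*=c_1\cdots c_k$. Let $a_j^\pm$ be the average sign held by its $n_j^\pm=n_j^\pm(w^*)$ holders in layer $j$ and community $V_\pm$. Let $a_{k+1}^\pm$ be the average ideal output in $H\cap V_\pm$. Put $\Delta_j=a_j^+-a_j^-$.

Given the words of a balanced layer $0$, $\Delta_0$ is a weighted sum of independent fair signs. Its variance is at least $1/K$, by \eqref{eq:counts}. By the Paley--Zygmund inequality, $|\Delta_0|\ge1/(2\sqrt K)$ with probability at least $3/16$.

Now condition on the earlier layers and on the words adopted in stage $j\le k+1$. The signs of the new holders of $w^*$ in $V_\pm$ are independent. Their mean is $\pi^\pm a_{j-1}^++(1-\pi^\pm)a_{j-1}^-$, where
\[
\pi^\pm=\frac{(1\pm\theta)n_{j-1}^+}{(1\pm\theta)n_{j-1}^++(1\mp\theta)n_{j-1}^-}.
\]
By \eqref{eq:counts}, the two counts are within a factor $16$ of each other. Hence
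\[
\pi^+-\pi^-\ge\frac{4\theta\,n_{j-1}^+n_{j-1}^-}{(n_{j-1}^++n_{j-1}^-)^2}\ge\frac\theta5 .
\]
By Hoeffding's inequality, with probability $1-n^{-3}$,
\[
|\Delta_j|\ge\frac\theta5|\Delta_{j-1}|-O\bigg(\sqrt{\frac{\log n}{KB^{\min(j,k)}}}\bigg).
\]
Multiply the $j$th error by $(5/\theta)^j$ and sum over $j\ge1$. Since $B\ge\log^2n$, the total is $o(1/\sqrt K)$. The ideal output has bias $\Delta_{k+1}/2+O(f/n)$, and $1/K\ge R/n$. So with probability at least $3/16-o(1)$, this bias has magnitude at least $G-O(f/n)$, where
\[
G=\tfrac18(\theta/5)^{k+1}\sqrt{R/n}.
\]

\medskip
\noindent\emph{Forgeries stay rare.}
We no longer condition on the beacon. Let $X_j$ count the honest nodes of layer $j$ whose real and ideal tokens differ, and let $X_{k+1}$ count the honest nodes whose outputs differ. Then $X_0=0$.

In stage $j\le k$, call a node \emph{suspect} if it is Byzantine, or if it is counted by $X_{j-1}$ and either of its two tokens has $w_j=c_j$. The tokens of layer $j-1$ are fixed before $c_j$ is published. So, given the history before that moment, the expected number of suspects is at most $f+2X_{j-1}/B$.

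A node of layer $j$ obtains the same token in both runs unless its first responder among $E_j$ and the suspects is a suspect. This has probability at most $\frac{1+\theta}{1-\theta}$ times the number of suspects divided by $|E_j|$. If layer $j-1$ is balanced, \eqref{eq:eligible} gives
\[
\E[X_j\mid\text{past}]=O(Bf+X_{j-1}).
\]
In stage $k+1$ there are at most $f+X_k$ suspects and at least $n/(2(k+1))$ ideal sources. The same argument gives $\E[X_{k+1}\mid\text{past}]=O(k(f+X_k))$.

Iterating, the expectation of $X_{k+1}$ on the event that all layers are balanced is at most $C_2^{k+1}Bf$, for a constant $C_2$. By Markov's inequality, the real and ideal biases differ by at most $48C_2^{k+1}Bf/n$, except with probability $1/24+o(1)$.

If $f\le(c')^k\sqrt{nR}/B$ with $c'$ small, then this difference, the earlier $O(f/n)$ term and $8C_1f/n$ sum to at most $G/2$. Also $\sqrt R\ge(\log n)^k$, so $G=\Omega(\log n/\sqrt n)$ and $8C_1\sqrt{\log n/n}\le G/2$. Therefore $|b(z)|\ge8b_*$ with probability at least $3/16-1/24-o(1)\ge1/10$.
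\end{proof}

\end{document}
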